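\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Ic{\mathcal{I}}
\def\Kc{\mathcal{K}}
\def\Mc{\mathcal{M}}
\def\Nc{\mathcal{N}}
\def\Sc{\mathcal{S}}
\def\Zc{\mathcal{Z}}
\def\eps{\varepsilon}

\begin{document}

\title{Short proofs for the quasi-variational inequalities of a nonzero-sum impulse game against a feedback strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
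\maketitle

\begin{abstract}
We consider the two-player impulse game of A\"id, Ben Ajmia, Ga\"igi and Mnif. The opponent's response is taken to be an admissible feedback strategy, given by a closed intervention region and a Borel impulse function. We give a short proof, based on one barrier lemma, that the value function solves the associated quasi-variational inequalities (QVIs). It does so exactly on the opponent's region, and in the viscosity sense off that region, up to the boundary of the state space. The original theorem also asserts inequalities for the semicontinuous envelopes on the opponent's region. We obtain them except at discontinuities of the value that lie on the edge of the region or at a discontinuity of the impulse function; there we prove the usual relaxed form. Some exception is necessary: for explicit data, one of the pointwise envelope inequalities fails in every feedback Nash equilibrium. We also give a short proof of the comparison principle for the perturbed system, with the inequalities on the opponent's region read pointwise. It needs no condition on the boundary of the state space.
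\end{abstract}

\noindent{\bf Key words:} stochastic impulse games, quasi-variational inequality, viscosity solution, comparison principle.

\smallskip
\noindent{\bf MSC Classification:} 93E20, 49L25, 49N70.

\tableofcontents

\section{Introduction}

In this paper, we revisit the link between a nonzero-sum stochastic impulse game and its system of QVIs. For a single controller, the viscosity characterization is well understood; see Seydel \cite{Sey}, and Belak, Christensen and Seifried \cite{BCS} for an approach by the stochastic Perron method. Cosso \cite{Cos} treated zero-sum impulse games. A\"id et al.\ \cite{ABCCV} formulated nonzero-sum impulse games in feedback strategies and proved a verification theorem. Zabaljauregui \cite{Zab} computed examples whose equilibrium payoffs appear to be discontinuous.

Our starting point is the work of A\"id, Ben Ajmia, Ga\"igi and Mnif \cite{ABGM} on two competing energy retailers. All numbering and comments below refer to its arXiv version of December 2021. Its main result, Theorem 5.1, states that each player's value function is a constrained viscosity solution of the QVIs. The argument uses the weak dynamic programming principle of Bouchard and Touzi \cite{BT}, sequences of nearly optimal controls, and a limit analysis of the possible orders of three stopping times. Its Theorem 6.1 is a comparison principle for a perturbed system, in which a player pays $\kappa>0$ at each move of her opponent. That argument penalizes the distance to the boundary and needs a separate study of the corner lines.

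We replace the first argument by a barrier lemma: where the opponent waits, the value function can be compared with smooth super- and subsolutions. Both viscosity inequalities then follow by perturbing the test function once. Besides basic facts on Brownian motion, the only tool is the classical measurable selection theorem. We need no regularity of the value function and no optimal control. For the comparison principle, we use a strict supersolution that blows up on the whole boundary of the state space. The distance function and the corner lines then disappear from both the proof and the hypotheses.

Our statements differ from those of \cite{ABGM} in three respects.
\begin{enumerate}
\item In \cite[(2.10)]{ABGM} the opponent plays ``the best response'', while the QVIs describe her by an intervention region and an impulse function. We take the latter description as the definition, as in \cite{ABCCV}. Her strategy need not be optimal, so the payoffs of feedback Nash equilibria are a special case. We do not treat open-loop leader--follower games, and we do not prove that an equilibrium exists.
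\item On the opponent's region we prove the equation exactly, at every point. We obtain its version for the semicontinuous envelopes only outside the exceptional set described in Theorem \ref{thm:visc}, and a relaxed version on that set. Here we fall short of the printed statement. Section \ref{sec:example} shows that the exception cannot be dropped.
\item The terminal limit asserted in \cite[Proposition 3.3]{ABGM} does not hold for these value functions (Remark \ref{rem:terminal}). Our uniqueness statement is therefore for an arbitrary prescribed terminal limit.
\end{enumerate}

The ingredients are known. The perturbation of the test function is the bump of Perron's method, used in stochastic control by Bayraktar and S\^irbu \cite{BSi}. Freezing the past of a control is the pseudo-Markov argument detailed by Claisse, Talay and Tan \cite{CTT}. Measurable selection in a separable space of controls was used by Soner and Touzi \cite{ST}. The convex combination with a strict supersolution is due to Ishii \cite{Ish}, and is also used in \cite{Sey,ABGM}.

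Section \ref{sec:model} describes the game and the QVIs, and Section \ref{sec:value} contains the barrier lemma. The viscosity property is proved in Section \ref{sec:visc} and the comparison principle in Section \ref{sec:comp}. Section \ref{sec:example} gives the counterexample, on which no other result depends.

\section{The model}\label{sec:model}

\subsection{The dynamics of the state process}

Fix a player $i\in\{1,2\}$ and let $j$ be her opponent. Put
\[
\Sc=(0,\infty)^3,\qquad Q=[0,T)\times\bar\Sc,\qquad Q_0=[0,T)\times\Sc .
\]
Points of $Q$ are written $p=(t,z)=(t,x,y^i,y^j)$, and topological notions are relative to $Q$. Let $W$ be the coordinate process on the Wiener space $\Omega=C_0([0,\infty))$. Put $\Fc_s=\sigma(W_r:r\le s)$ and $W^\theta=W_{\theta+\cdot}-W_\theta$. The variable $s$ denotes the time elapsed since $t$.

The wholesale price is $X_s=x\exp((\mu-\sigma^2/2)s+\sigma W_s)$, with $\mu\in\R$ and $\sigma>0$. While nobody moves, the state is
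\[
P_s=(t+s,X_s,y^i,y^j).
\]
An impulse $\zeta\in\Zc=[\zeta_{\min},\zeta_{\max}]$ multiplies the retail price of the player who applies it by $e^{\lambda\zeta}$. Here $\lambda>0$ and $\zeta_{\min}<0<\zeta_{\max}$.

A \emph{feedback strategy} of player $j$ is a closed set $D\subset Q$ together with a Borel map $\zeta^j:D\to\Zc$. We fix one and put $\Ic=Q\setminus D$. In \cite{ABGM}, $D$ and $\Ic$ are called $\overline\Ic^i$ and $\Ic^i$.

A \emph{control} of player $i$ is a sequence $\alpha=(\tau_n,\zeta_n)_{n\ge1}$ of Borel maps $\Omega\to[0,\infty]\times\Zc$ such that
\begin{equation}\label{adapted}
\{\tau_n<s,\ \zeta_n\in A\}\in\Fc_s\qquad\text{for all $s>0$ and all Borel $A\subset\Zc$.}
\end{equation}
That is, $\tau_n$ is a stopping time of $(\Fc_{s+})$ and $\zeta_n$ is $\Fc_{\tau_n+}$-measurable.

The game is played in rounds. Set $\theta_0=0$. Round $n$ takes place at the first time $\theta_n\ge\theta_{n-1}$ at which $\theta_n\ge\tau_n$ or the state is in $D$, provided $\theta_n<T-t$. Let $q$ be the state just before this round. Player $i$ applies $\zeta_n$ if $\tau_n\le\theta_n$. Simultaneously, player $j$ applies $\zeta^j(q)$ if $q\in D$. Several rounds may take place at one instant.

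\begin{Remark}
Rounds only serve to order moves made at the same instant. A list of impulses as in \cite{ABGM} is played by planning, in each round, the first impulse not yet used. Completing the filtration changes controls only on null sets. Controls depend only on the Brownian increments after the initial time, which is the purpose of the independence requirement in \cite[(2.9)]{ABGM}.
\end{Remark}

\subsection{Value function}

The running and terminal payoffs of player $i$ are both equal to
\[
f^i(z)=\big((y^i-x)\pi^i\big)\wedge K^ix,\qquad
\pi^i=\Big(\frac{\Delta-y^i+y^j}{2\Delta}\Big)^+\wedge1,
\]
where $K^i,\Delta>0$ and $\pi^i$ is her market share. Thus $f^i$ is continuous and $-x\le f^i\le K^ix$. She discounts at rate $\rho^i\ge0$ and pays $\phi^i(y^i,\zeta)$ for each of her impulses. As in \cite{ABGM}, we assume throughout:

\smallskip
\noindent{\bf(H)} $\phi^i$ is continuous and $0<C_1\le\phi^i\le C_2$.
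\smallskip

\noindent She also pays $\kappa\ge0$ for each impulse of player $j$. The original game is the case $\kappa=0$, and the perturbed game is the case $\kappa>0$. We now drop the index $i$ from $f,\rho,\phi$.

Let $Z$ be the controlled price vector, and let $c_n$ be the total cost to player $i$ of round $n$. Her gain is
\[
G=\int_0^{T-t}e^{-\rho s}f(Z_s)\,ds-\sum_{n\ge1:\ \theta_n<T-t}e^{-\rho\theta_n}c_n+e^{-\rho(T-t)}f(Z_{T-t}).
\]
Plays with infinitely many rounds are inadmissible, and we set $G=-\infty$ on them. By induction on the rounds, $G$ is a Borel function of $(p,\omega,\alpha(\omega))$. It is at most $K^i(T+1)\sup_{s\le T}X_s$. We define
\[
J(p,\alpha)=\E[G],\qquad v(p)=\sup_\alpha J(p,\alpha).
\]
We need the opponent's response to be admissible (compare \cite[Definition 2.2 and Remark 6.1]{ABGM}), but only against the null control $\tau_n\equiv\infty$:

\smallskip
\noindent{\bf(A)} From every $p\in Q$, player $j$ makes a.s.\ finitely many moves against the null control. If $\kappa>0$, their expected number is at most $C(1+x)$.
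\smallskip

\noindent The upper bound on $G$ and the null control then give
\begin{equation}\label{growth}
|v(p)|\le C(1+x),\qquad p\in Q.
\end{equation}

\subsection{HJB QVIs}

For $p\in D$, let $\hat p=(t,x,y^i,y^je^{\lambda\zeta^j(p)})$. For locally bounded $h$ and for $\varphi\in C^{1,2}$, define
\begin{align*}
\Mc h(p)&=\sup_{\zeta\in\Zc}\big\{h(t,x,y^ie^{\lambda\zeta},y^j)-\phi(y^i,\zeta)\big\},\\
\Nc h(p)&=\max\{h(\hat p),\ \Mc h(\hat p)\}-\kappa\qquad(p\in D),\\
F[\varphi]&=-\varphi_t-\mu x\varphi_x-\tfrac12\sigma^2x^2\varphi_{xx}+\rho\varphi-f .
\end{align*}
In the notation of \cite{ABGM}, $\Nc h=\max\{\Hc^i_\kappa h,\Mc^i\Hc^i_\kappa h\}$. The QVIs of player $i$ are
\begin{align}
v&=\Nc v\quad\text{in }D,\label{qviD}\\
\min\{F[v],\ v-\Mc v\}&=0\quad\text{in }\Ic.\label{qviI}
\end{align}
The operators $\Mc$ and $\Nc$ are monotone. If $h$ is lower semicontinuous (lsc), so is $\Mc h$, as a supremum of lsc functions. If $h$ is upper semicontinuous (usc), so is $\Mc h$, because $\Zc$ is compact.

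\section{Properties of the value function}\label{sec:value}

We assume (A) in this section.

\subsection{The first round}

\begin{Lemma}\label{lem:first}
We have $v=\Nc v$ on $D$ and $v\ge\Mc v$ on $\Ic$.
\end{Lemma}

\begin{proof}
From $p\in D$, the first round takes place at once. By Blumenthal's zero-one law, player $i$ either a.s.\ abstains from it or a.s.\ applies a deterministic impulse. The remaining entries of her control form an arbitrary control for the game started at the resulting point. Taking suprema gives $v(p)=\Nc v(p)$. From $p\in\Ic$, take $\tau_1=0$ and $\zeta_1$ constant, followed by an arbitrary control.
\end{proof}

\subsection{Comparison with smooth functions}

We first index the controls by a Polish space, so that they can be selected and concatenated.

\begin{Lemma}\label{lem:code}
There are controls $\alpha^a=(\tau^a_n,\zeta^a_n)_n$, $a\in\N^\N$, jointly Borel in $(a,\omega)$, such that every control is a.s.\ equal to one of them. If $\theta$ is a finite $(\Fc_s)$-stopping time and $a$ is an $\Fc_\theta$-measurable random index, then
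\begin{equation}\label{delayed}
\big(\theta+\tau^a_n(W^\theta),\ \zeta^a_n(W^\theta)\big)_{n\ge1}
\end{equation}
is a control.
\end{Lemma}

\begin{proof}
A coordinatewise upper limit of controls is a control. Indeed, let $\tau=\limsup_k\tau^k$ and $\zeta=\limsup_k\zeta^k$, where each pair $(\tau^k,\zeta^k)$ satisfies \eqref{adapted}. Then $\{\tau<s\}\in\Fc_s$, and on this event $\zeta$ equals the $\Fc_s$-measurable variable $\limsup_k\zeta^k1_{\{\tau^k<s\}}$.

Controls are random variables on Wiener space with values in a compact metric space. So some sequence of controls $(\beta^m)$ is dense among them for convergence in probability. Put $\alpha^a=\limsup_k\beta^{a_k}$. Every control is the a.s.\ limit of some sequence $(\beta^{a_k})_k$, which proves the first assertion.

If $(\tau,\zeta)$ satisfies \eqref{adapted}, then
\[
\{a_k=m,\ \theta+\tau(W^\theta)<s,\ \zeta(W^\theta)\in A\}
=\bigcup_{r\in\mathbb Q\cap(0,s)}\{a_k=m,\ \theta<s-r,\ \tau(W^\theta)<r,\ \zeta(W^\theta)\in A\}
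\]
belongs to $\Fc_s$. Hence \eqref{delayed}, with $\beta^{a_k}$ in place of $\alpha^a$, is a control. Take the upper limit in $k$.
\end{proof}

We use the Jankov--von Neumann theorem in the following form \cite[Proposition 7.49 and Lemma 7.27]{BSh}. \emph{Let $U,V$ be Polish spaces, $\nu$ a Borel probability on $U$, and $B\subset U\times V$ a Borel set that projects onto $U$. Then there is a Borel map $a:U\to V$ with $(q,a(q))\in B$ for $\nu$-almost every $q$.}

\begin{Lemma}[Barrier lemma]\label{lem:barrier}
Let $O\subset\Ic$ be open with compact closure in $Q$, and let $\varphi$ be $C^{1,2}$ near $\bar O$.
\begin{itemize}
\item[(a)] If $F[\varphi]\ge0$ and $\Mc v\le\varphi$ in $O$, and $v\le\varphi$ on $\partial O$, then $v\le\varphi$ in $O$.
\item[(b)] If $F[\varphi]\le0$ in $O$, and $v>\varphi$ on $\partial O$, then $v\ge\varphi$ in $O$.
\end{itemize}
\end{Lemma}

\begin{proof}
Fix $p\in O$, and let $\theta$ be the exit time of the uncontrolled process $P$ from $O$. Then $\theta<T-t$ and $P_\theta\in\partial O$. For a stopping time $\vartheta\le\theta$, It\^o's formula gives
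\begin{equation}\label{ito}
R(\vartheta):=\E\Big[\int_0^\vartheta e^{-\rho s}f(P_s)\,ds+e^{-\rho\vartheta}\varphi(P_\vartheta)\Big]
=\varphi(p)-\E\int_0^\vartheta e^{-\rho s}F[\varphi](P_s)\,ds .
\end{equation}

(a) Let $\alpha$ be any control and put $\vartheta=\theta\wedge\tau_1$. No round takes place before $\vartheta$. Fix a number $r$ and a path of $W$ on $[0,r]$. By \eqref{adapted}, the sequence $((\tau_n-r)^+,\zeta_n)_n$ is then a control as a function of $W^r$, and it remains one if its first entry is deleted. Moreover, $W^\vartheta$ is a Brownian motion independent of $\Fc_{\vartheta+}$. So, given $\Fc_{\vartheta+}$, the expected gain from time $\vartheta$ on, discounted to that time, is at most
\begin{itemize}
\item $v(P_\vartheta)$ on $\{\theta\le\tau_1\}$, where the game restarts from $P_\vartheta\in\partial O$;
\item $\Mc v(P_\vartheta)$ on $\{\tau_1<\theta\}$, where player $i$ moves alone at $P_\vartheta\in O$ and the game then restarts.
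\end{itemize}
Both bounds are at most $\varphi(P_\vartheta)$. Hence $J(p,\alpha)\le R(\vartheta)\le\varphi(p)$.

(b) The set $\{(q,a)\in\partial O\times\N^\N:J(q,\alpha^a)>\varphi(q)\}$ is Borel by Fubini's theorem. It projects onto $\partial O$, because $v>\varphi$ there. Choose a Borel selector $a(\cdot)$ for the law of $P_\theta$, and let $\alpha$ be the control \eqref{delayed} with index $a(P_\theta)$. Under $\alpha$, nothing happens before $\theta$. The game then restarts from $P_\theta$ with the control $\alpha^{a(P_\theta)}$, driven by $W^\theta$. The strong Markov property gives $J(p,\alpha)\ge R(\theta)\ge\varphi(p)$.
\end{proof}

\section{Viscosity characterization}\label{sec:visc}

Let $\bar u$ and $\underline u$ be the usc and lsc envelopes of a locally bounded function $u$. A function $\varphi\in C^{1,2}$ \emph{touches} $h$ from above (below) at $p$ if $\varphi(p)=h(p)$ and $\varphi\ge h$ ($\varphi\le h$) near $p$. Consider the conditions
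\begin{align}
\min\{F[\varphi],\ \bar u-\Mc\bar u\}(p)&\le0\quad\text{for all $\varphi$ touching $\bar u$ from above at $p$},\label{sub}\\
\min\{F[\varphi],\ \underline u-\Mc\underline u\}(p)&\ge0\quad\text{for all $\varphi$ touching $\underline u$ from below at $p$}.\label{super}
\end{align}

\begin{Definition}\label{def:visc}
The function $u$ is a \emph{subsolution} at $p\in\Ic$ if \eqref{sub} holds, and at $p\in D$ if $\bar u(p)\le\Nc\bar u(p)$. It is a \emph{supersolution} at $p\in\Ic$ if \eqref{super} holds, and at $p\in D$ if $\underline u(p)\ge\Nc\underline u(p)$. It is a \emph{constrained viscosity solution} if it is a subsolution on $Q$ and a supersolution on $Q_0$.
\end{Definition}

\begin{Remark}\label{rem:pointwise}
As usual, local and global touching give the same notion. The wording of \cite[Definition 5.1]{ABGM} mentions a test function at points of $D$ too, although it does not enter the inequalities there. We impose these inequalities at every point of $D$. This is the form asserted in \cite[Lemma 5.2]{ABGM} and used in \cite[Section 6]{ABGM}.
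\end{Remark}

In limits along $D\ni q\to p$ the point $q=p$ is allowed. For $p\notin D$, such an upper limit is $-\infty$ and such a lower limit is $+\infty$.

\begin{Theorem}\label{thm:visc}
Let $\kappa\ge0$, and assume (H) and (A). Let $E$ be the set of points of $D$ at which $v$ is discontinuous and which either lie on $\partial D$ or are discontinuity points of $\zeta^j$.
\begin{itemize}
\item[(i)] Equation \eqref{qviD} holds at every point of $D$.
\item[(ii)] The function $v$ is a subsolution and a supersolution at every point of $Q\setminus E$, in particular on all of $\Ic$. If $E$ is empty, $v$ is a constrained viscosity solution of \eqref{qviD}--\eqref{qviI}.
\item[(iii)] At every $p\in D$,
\begin{align*}
&\bar v(p)\le\limsup_{D\ni q\to p}\Nc\bar v(q),\quad\text{or else $p\in\partial D$ and $v$ satisfies \eqref{sub};}\\
&\underline v(p)\ge\liminf_{D\ni q\to p}\Nc\underline v(q),\quad\text{or else $p\in\partial D$ and $v$ satisfies \eqref{super}.}
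\end{align*}
\end{itemize}
\end{Theorem}

Part (iii) is the usual viscosity formulation at a discontinuity of the equation; compare \cite[Section 7]{CIL}. In that sense, $v$ is a viscosity solution on the whole of $Q$.

\begin{proof}
Part (i) is contained in Lemma \ref{lem:first}. Fix $p\in Q$ and let $B_r=\{q\in Q:|q-p|<r\}$.

\medskip\noindent
{\bf Subsolution property.} \emph{If $\bar v(p)>\limsup_{D\ni q\to p}v(q)$, then $v$ satisfies \eqref{sub}.}

Otherwise some $\varphi$ touches $\bar v$ from above at $p$, with $F[\varphi](p)>0$ and $\Mc\bar v(p)<\varphi(p)$. Put
\[
\varphi_r(q)=\varphi(q)+2|q-p|^4-r^4 .
\]
On $\bar B_r$, both $\varphi_r-\varphi$ and $F[\varphi_r]-F[\varphi]$ are $O(r^2)$. Since $\Mc v\le\Mc\bar v$ and $\Mc\bar v$ is usc, for small $r$ we have
\[
F[\varphi_r]\ge0\ \text{ and }\ \Mc v\le\varphi_r\ \text{ on }B_r,\qquad v\le\varphi_r\ \text{ on }\partial B_r\cup(D\cap\bar B_r).
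\]
Lemma \ref{lem:barrier}(a) with $O=B_r\setminus D$ gives $v\le\varphi_r$ on $B_r$. Hence $\bar v(p)\le\varphi(p)-r^4$, a contradiction.

\medskip\noindent
{\bf Supersolution property.} \emph{If $\underline v(p)<\liminf_{D\ni q\to p}v(q)$, then $v$ satisfies \eqref{super}.}

There are points $q_n\to p$ in $\Ic$ with $v(q_n)\to\underline v(p)$. By Lemma \ref{lem:first}, $v(q_n)\ge\Mc\underline v(q_n)$. Since $\Mc\underline v$ is lsc, $\underline v(p)\ge\Mc\underline v(p)$. Suppose now that $\varphi$ touches $\underline v$ from below at $p$ and $F[\varphi](p)<0$. Put $\varphi_r(q)=\varphi(q)-2|q-p|^4+r^4$. For small $r$,
\[
F[\varphi_r]\le0\ \text{ on }B_r,\qquad v>\varphi_r\ \text{ on }\partial B_r\cup(D\cap\bar B_r).
\]
Lemma \ref{lem:barrier}(b) with $O=B_r\setminus D$ gives $v\ge\varphi_r$ on $B_r$. Hence $\underline v(p)\ge\varphi(p)+r^4$, a contradiction.

\medskip\noindent
{\bf Conclusion.} The two properties give (ii) on $\Ic$. On $D$, part (i) yields
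\begin{equation}\label{sandwich}
\Nc\underline v\le v\le\Nc\bar v .
\end{equation}
So if an inequality in (iii) fails at $p$, the hypothesis of the corresponding property holds, and $p$ is not interior to $D$. This proves (iii).

Finally, let $p\in D\setminus E$. If $v$ is continuous at $p$, then \eqref{sandwich} gives (ii). If not, $p$ is interior to $D$ and $q\mapsto\hat q$ is continuous at $p$. Then $\Nc\bar v$ is usc and $\Nc\underline v$ is lsc at $p$, so (ii) follows from (iii).
\end{proof}

\section{Comparison principle of viscosity solutions}\label{sec:comp}

Impulses preserve $Q_0$, so Definition \ref{def:visc} makes sense for functions on $Q_0$. With the reading of Remark \ref{rem:pointwise}, the next result is \cite[Theorem 6.1]{ABGM} without its hypotheses on the boundary and on the corner lines.

\begin{Theorem}\label{thm:comp}
Let $\kappa>0$ and assume (H). Let $u$ be a usc subsolution and $w$ an lsc supersolution on $Q_0$, for the same pair $(D,\zeta^j)$. Suppose that $|u|,|w|\le C(1+x)$ and
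\begin{equation}\label{terminal}
\limsup_{Q_0\ni q\to(T,z)}u(q)\le\liminf_{Q_0\ni q\to(T,z)}w(q)\qquad\text{for all }z\in\Sc .
\end{equation}
Then $u\le w$ on $Q_0$.
\end{Theorem}

We use the Crandall--Ishii lemma in the following form \cite[Theorem 3.2]{CIL}. \emph{Let $u$ be usc and $w$ lsc on a locally compact subset of $\R^d$. If $u(p)-w(q)-\frac n2|p-q|^2$ has a local maximum at $(p,q)$, there are symmetric matrices $U\le V$ such that $(n(p-q),U)\in\bar J^{2,+}u(p)$ and $(n(p-q),V)\in\bar J^{2,-}w(q)$.}

\begin{proof}
{\bf Step 1: a strict supersolution.} Let $c=\min\{C_1,\kappa\}$ and
\[
\psi=Ae^{\Lambda(T-t)}\Big(x^2+\frac1x\Big)+\delta\sum_{k=1}^2\log\Big(y^k+\frac1{y^k}\Big),\qquad
\Lambda=1+2|\mu|+\sigma^2,\quad\delta=\frac{c}{4\lambda\max_{\Zc}|\zeta|}.
\]
We have $F[\psi]\ge A(x^2+1/x)-K^ix$ and $x^2+1/x\ge\max\{1,x\}$. So we can fix $A$ with $F[\psi]\ge1$ and $\psi\ge w$. For $\eps\in(0,1)$, put $w_\eps=(1-\eps)w+\eps\psi\ge w$. Since $F$ is affine, $F[w_\eps]\ge\eps$ on $\Ic\cap Q_0$ in the viscosity sense.

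It suffices to prove that $m:=\sup_{Q_0}(u-w_\eps)\le0$ for each $\eps$. Suppose $m>0$. We have $u-w_\eps\le2C(1+x)-\eps\psi$, which tends to $-\infty$, uniformly in $t$, as $z$ leaves the compact subsets of $\Sc$. With \eqref{terminal}, this shows that $m$ is finite and that $\{u-w_\eps\ge m/2\}$ is a compact subset of $Q_0$. Let $\Kc\subset Q_0$ be a compact neighbourhood of it.

\medskip\noindent
{\bf Step 2: the nonlocal terms.} Let $\mathcal T$ be $\Mc$ or $\Nc$. Each jump occurring in $\mathcal T$ costs at least $c$. It raises $\psi$ by at most $c/2$, because $\log(y+1/y)$ is $1$-Lipschitz in $\log y$. So $\mathcal T\psi\le\psi-c/2$. If $w(p)\ge\mathcal Tw(p)$, the convexity of $\mathcal T$ gives $w_\eps(p)\ge\mathcal Tw_\eps(p)+\eps c/2$. Also $\mathcal Tu\le\mathcal Tw_\eps+m$. Hence, at any maximum point $p$ of $u-w_\eps$,
\begin{equation}\label{nojump}
w(p)\ge\mathcal Tw(p)\quad\Longrightarrow\quad u(p)>\mathcal Tu(p).
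\end{equation}
Taking $\mathcal T=\Nc$, we see that no maximum point lies in $D$.

\medskip\noindent
{\bf Step 3: the linear equation.} Use the coordinates $(t,\xi,\log y^i,\log y^j)$, with $\xi=\log x$. Let $(p_n,q_n)$ maximize $u(p)-w_\eps(q)-\frac n2|p-q|^2$ on $\Kc^2$. The maximum is at least $m$. So, along a subsequence, $p_n$ and $q_n$ tend to a maximum point $p$ of $u-w_\eps$, and semicontinuity forces $u(p_n)\to u(p)$ and $w(q_n)\to w(p)$. By Step 2, $p\in\Ic$. For large $n$, both $p_n$ and $q_n$ lie in $\Ic$ and in the interior of $\Kc$.

A smooth function touches $w$ from below at $q_n$, so $w(q_n)\ge\Mc w(q_n)$. In the limit, $w(p)\ge\Mc w(p)$, and \eqref{nojump} gives $u(p)>\Mc u(p)$. Since $\Mc u$ is usc, $u(q)>\Mc u(q)$ whenever $(q,u(q))$ is close to $(p,u(p))$. At such points, \eqref{sub} reduces to $F[\varphi]\le0$.

Apply the Crandall--Ishii lemma to $u$ and $w_\eps$. Put $a=n(p_n-q_n)$ and $b=a_t+(\mu-\sigma^2/2)a_\xi$. For large $n$,
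\[
-b-\tfrac{\sigma^2}2U_{\xi\xi}+\rho u(p_n)-f(p_n)\le0,\qquad
-b-\tfrac{\sigma^2}2V_{\xi\xi}+\rho w_\eps(q_n)-f(q_n)\ge\eps .
\]
Subtract, use $U\le V$, and let $n\to\infty$. This gives $\rho m\le-\eps$, a contradiction.
\end{proof}

\begin{Corollary}\label{cor}
Let $\kappa>0$, assume (H), and fix $(D,\zeta^j)$. Consider the functions on $Q_0$ that satisfy a bound \eqref{growth} and have a prescribed limit at each point of $\{T\}\times\Sc$. At most one of them is both a subsolution and a supersolution on $Q_0$, and it is continuous. If (A) holds, $v$ has these limits and $E\cap Q_0=\emptyset$, then $v$ is that function.
\end{Corollary}

\begin{proof}
For two such solutions, Theorem \ref{thm:comp} gives $\bar u\le\underline w\le\bar w\le\underline u$. The last assertion follows from Theorem \ref{thm:visc}(ii).
\end{proof}

\begin{Remark}\label{rem:terminal}
Under (A), the limit of $v$ at time $T$ cannot equal the terminal payoff $f$ on all of $\Sc$. Take $z=(x,\Delta/2,\Delta/4)$ and let player $i$ apply $\zeta_{\max}$ at $(t,z)$. By Lemma \ref{lem:first}, $v(t,z)\ge v(t,z_t)-C_2-\kappa$, where $z_t$ is the price vector after that round. Whatever player $j$ does in it, the spread $y^i-y^j$ rises from $\Delta/4$ to at least $e^{\lambda\zeta_{\max}}\Delta/4$. So $\pi^i$ falls by at least some $\eta>0$ independent of $(t,x)$, and $f(z_t)-f(z)\ge\eta x-\Delta/2$. Let $t\to T$ along a sequence for which $z_t$ converges. A terminal limit equal to $f$ would give $\eta x\le\Delta/2+C_2+\kappa$ for every $x>0$, which is impossible.
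\end{Remark}

\section{An illustration: the edge of the intervention region}\label{sec:example}

The proof of \cite[Lemma 5.2]{ABGM} passes to envelopes in an inequality that is known only on $D$. We show that the conclusion can fail on $\partial D$ even when both players act optimally.

Let $\kappa=0$. A \emph{feedback Nash equilibrium} is a pair of feedback strategies, each satisfying (A), whose joint play from any $p\in Q$ gives each player $k$ her value $v^k(p)$ against the other's strategy. As before, $D$ is the region of player $j$, and points are written $(t,x,y^i,y^j)$. For a large number $M$, take
\begin{gather*}
T=\Delta=\lambda=\zeta_{\max}=1,\quad\zeta_{\min}=-\log2,\quad\mu=\rho^i=\rho^j=0,\quad\sigma=1/M,\quad K^i=3,\quad K^j=\tfrac12,\\
\phi^i\equiv M,\qquad\phi^j(y,\zeta)=\tfrac32+M\min\{1,\ |y-8|+|\zeta-\zeta_{\min}|\}.
\end{gather*}
The only cheap move is for player $j$ to halve her price from about $8$. It stops being profitable well before $T$, and $v^i$ jumps at the last time it is made.

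\begin{Proposition}\label{prop:example}
For $M$ large enough, in every feedback Nash equilibrium there is a point $p_0\in\partial D\cap Q_0$ with $\bar v^i(p_0)>\Nc\bar v^i(p_0)$.
\end{Proposition}

\begin{proof}
Below, $o(1)$ refers to $M\to\infty$ and is uniform in the points and equilibria considered.

\medskip\noindent
{\bf Step 1: expensive moves are not made.} Since $-x\le f^k\le3x$, we have $-2x\le v^k\le6x$. So a move made in equilibrium at a point with $x\le5$ costs at most $40$. Let $M>40$. In $\{x\le5\}$, player $i$ then never moves, and player $j$ moves only with $|y^j-8|+|\zeta-\zeta_{\min}|\le40/M$.

Call $(t,x,y)$ \emph{quiet} if $x\le4$ and neither player's region meets $[t,1)\times[x-\frac14,x+\frac14]\times\{y\}$. From such a point, nobody moves until $X$ leaves this interval. This has probability $o(1)$, and the expected payoff after the exit is bounded. As $f^k$ is $3$-Lipschitz in $x$,
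\begin{equation}\label{quiet}
v^k(t,x,y)=(2-t)f^k(x,y)+o(1)\qquad\text{at quiet points.}
\end{equation}
All points with $x\le4$ and $y^j\le7$ are quiet.

\medskip\noindent
{\bf Step 2: player $j$ has a last intervention time.} For $x\in[1,3]$,
\[
f^i(x,4,8)=4-x,\quad f^i(x,4,4)=\tfrac12(4-x),\quad f^j(x,4,8)=0,\quad f^j(x,4,4)=\tfrac12\min\{x,4-x\}.
\]
Let $\Sigma=D\cap([0,1)\times[1,3]\times\{(4,8)\})$ and $p\in\Sigma$. If player $j$ never moves, her payoff rate is zero until $X$ reaches $5$, and always at least $-X$. So $v^j(p)\ge-o(1)$. In equilibrium she moves alone at $p$, to $y^j=4+o(1)$, and pays at least $3/2$. By \eqref{quiet},
\[
(2-t)\min\{x,4-x\}\ge3-o(1).
\]
For large $M$, therefore, $t\le3/4$ and $|x-2|\le3/4$ on $\Sigma$. In particular $\Sigma$ is compact.

If $\Sigma$ were empty, $(0,2,4,8)$ would be quiet, and $v^j$ would be $o(1)$ there. But Lemma \ref{lem:first} for player $j$ gives $v^j(0,2,4,8)\ge v^j(0,2,4,4)-\frac32=\frac12+o(1)$. So $\Sigma$ contains a point $p_0=(t_0,x_0,4,8)$ with $t_0$ maximal.

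\medskip\noindent
{\bf Step 3: the jump.} Put $b=(2-t_0)(4-x_0)\ge1$. The points $(t,x_0,4,8)$ with $t>t_0$ are quiet. Hence $p_0\in\partial D$ and $\bar v^i(p_0)\ge b-o(1)$. All points near $\hat p_0$ are quiet, so $\bar v^i(\hat p_0)=b/2+o(1)$. Also $\Mc\bar v^i(\hat p_0)\le18-M$. Thus $\Nc\bar v^i(p_0)=b/2+o(1)<\bar v^i(p_0)$ for large $M$.
\end{proof}

For these data, then, either there is no feedback Nash equilibrium, or its payoff $v^i$ is not a constrained viscosity solution in the sense of Definition \ref{def:visc}.

\begin{Remark}
The set $E$ cannot be dropped from Theorem \ref{thm:visc} even if the inequalities on $D$ are required only at touching points. Keep the data above, but take $D=\{8\le y^j\le9\}$ and $\zeta^j\equiv\zeta_{\min}$. We do not claim that this strategy is optimal. Pathwise, a control of player $i$ improves on the null control by at most $(8\sup_{s\le1}X_s-M)^+$. So, for $x\le4$, the value $v^i(p)$ is $(2-t)f^i(p)+o(1)$ off $D$ and $(2-t)f^i(\hat p)+o(1)$ on $D$. Near $(x,y^i)=(2,4)$, it therefore drops by at least $1/2$ when $y^j$ reaches $8$. For $y^j<8$ it is Lipschitz in $y^j$, uniformly for bounded $x$, since $|\partial f^i/\partial y^j|\le(x+9)/2$ there. The restriction of $\bar v^i$ to $\{y^j=8\}$ is usc, so some smooth $\chi(t,x,y^i)$ touches it from above at a point with $(x,y^i)$ near $(2,4)$. For large $L$, the function $\chi+L(8-y^j)$ touches $\bar v^i$ from above at that point of $D$, and $\bar v^i>\Nc\bar v^i$ there.
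\end{Remark}

\end{document}
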